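\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Note on Quantum MDS Codes of Arbitrary Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Quantum MDS codes of large distance have so far been constructed for special
families of lengths. Let $q=p^h$ with $p$ prime. This note constructs $q$-ary
quantum MDS codes of every length $n$ with $q\le n\le q^2$ and every distance up
to $(1-O(1/\log q))\,n/(p+1)$. If $q$ is odd and not prime, and
$9q^{3/2}\le n\le q^2-9q^{3/2}$, we reach the distance
$2+\lfloor (n-2)/(p+1)\rfloor$. We prove that this is then the exact maximum for
stabilizers built on a Reed--Solomon code over $\F_{q^2}$, whatever commutation
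forms are used in the coordinates. For this class of stabilizers we also find
the maximal distance asymptotically whenever $n/q\to\infty$, except when $q$ is
prime and $n>q^2/2$.

\section{Lengths of Quantum MDS Codes}\label{sec:intro}

A quantum code with parameters $[[n,n-2k,k+1]]_q$ meets the quantum Singleton
bound~\cite{rains99,ketkar06} and is called a quantum MDS code. For $k\ge2$ its
length is at most $q^2+k-1$; see~\cite{huber20}. Aly~\cite{aly07} studied such
length restrictions together with the quantum Hamming bound for degenerate
codes. His question on the Hamming bound has since been answered by Zhang and
Chen~\cite{zhang26a,zhang26b}. He also recorded a problem arising from the work
of Grassl, Beth and R\"otteler~\cite{grassl04}: construct quantum MDS codes of
an arbitrary length between $q$ and $q^2-1$. That problem is our subject.

For distances up to about $q/4$ all these lengths are known to
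occur~\cite{jin10,grassl15}. Many papers reach distances beyond $q/2+1$ for
lengths of a special arithmetic form; see for
instance~\cite{jin14,ball21,ball22,hu26}. They use Hermitian self-orthogonal
generalized Reed--Solomon codes, and the limits of that method are known.
Throughout, $q=p^h$, $F=\F_{q^2}$, $\Tr$ is the trace from $F$ to $\F_p$, and
$0^0=1$.

\begin{theorem}[Ball~\cite{ball21}, Ball and Vilar~\cite{ball22}]\label{th:bv}
Let $I\subseteq F$ have $n\ge1$ elements, and let $\lambda_t\in\F_q^*$ satisfy
\begin{equation}\label{eq:herm}
\sum_{t\in I}\lambda_t\,t^{i+qj}=0\qquad(0\le i,j<k).
\end{equation}
Then $k\le q-1$. If $k>q/2$, then $n\ge(q+1)(k-(q-1)/2)$ for odd $q$, and
$n\ge q(k+1-q/2)$ for even $q$. In particular $k\le\min\{q-1,\ q/2+n/q\}$.
\end{theorem}

McGuire~\cite{mcguire26} recently went past the distance $q+1$. His idea is that
a stabilizer only has to be $\F_p$-linear, so that the Hermitian form may be
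replaced by other alternating forms. We consider the whole class of codes which
this suggests. A \emph{Reed--Solomon stabilizer} of length $n$ and dimension $k$
consists of a set $I\subseteq F$ of size $n$ and nondegenerate alternating
$\F_p$-bilinear forms $\omega_t:F\times F\to\F_p$, $t\in I$, such that
\begin{equation}\label{eq:comm}
\sum_{t\in I}\omega_t\bigl(f(t),g(t)\bigr)=0
\qquad\text{for all } f,g\in F[x]\text{ of degree less than }k .
\end{equation}
Column multipliers can be absorbed into the forms, so generalized Reed--Solomon
codes are included. The Hermitian construction is the case
$\omega_t(x,y)=\Tr(\gamma\lambda_txy^q)$, where $\gamma\ne0$ and
$\gamma^q=-\gamma$. Let $\kappa(q,n)\ge0$ be the largest dimension of a
Reed--Solomon stabilizer of length $n$. The following fact is standard; compare
\cite{ketkar06} and \cite[Lemmas 2.1 and 3.3]{mcguire26}.

\begin{lemma}\label{lem:code}
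A pure $[[n,n-2k,k+1]]_q$ stabilizer code exists for $1\le k\le\kappa(q,n)$.
\end{lemma}
\begin{proof}
Condition~\eqref{eq:comm} persists when $k$ decreases. It forces $k<n$, since
otherwise evaluation on $I$ is onto. Choose $\F_p$-linear isometries $\sigma_t$
from $(F,\omega_t)$ to $\F_q^2$ with its trace-symplectic form. The vectors
$(\sigma_t(f(t)))_{t\in I}$ with $\deg f<k$ form a self-orthogonal additive code
$S$ of size $q^{2k}$. Its projection to any $k$ coordinates is onto, so
$S^\perp$ has no nonzero vector of weight at most $k$. Thus $S$ defines a pure
code of dimension $q^{n-2k}$ and distance at least $k+1$. Equality follows from
the Singleton bound.
\end{proof}

In this notation, the general construction of~\cite{mcguire26} for lengths at
most $q^2$ reads as follows.

\begin{theorem}[{McGuire~\cite[Theorem 1.1]{mcguire26}}]\label{th:mcg}
If $1\le m\le2h$, $s\ge0$, $k\ge1$ and $(p+1)(s+k-1)\le p^m-2$, then
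$\kappa(q,p^m-s)\ge k$.
\end{theorem}

This covers windows of lengths just below the powers of $p$. The same paper
treats the lengths $p^m+1$ with $m$ even, and tabulates further codes for
$q=4,8,9$. Our first result determines $\kappa(q,n)$ for all but a fraction
$O(q^{-1/2})$ of the lengths, when $q$ is odd and not prime.

\begin{theorem}[Exact Distance]\label{th:exact}
Let $q=p^h$ with $p$ odd and $h\ge2$. If $9q^{3/2}\le n\le q^2-9q^{3/2}$, then
\[
\kappa(q,n)=1+\Bigl\lfloor\frac{n-2}{p+1}\Bigr\rfloor .
\]
\end{theorem}

For example, there is a $[[250000,125000,62501]]_{729}$ code. Theorem~\ref{th:mcg}
does not apply to this length, and the Hermitian construction cannot exceed the
distance $729$. The range in Theorem~\ref{th:exact} is empty for $q<324$. The
next result applies to all prime powers and to all lengths from $q$ to $q^2$.

\begin{theorem}[Every Length]\label{th:every}
Let $q=p^h$ and $q\le n\le q^2$. Let $s\in\{0,\dots,q-1\}$ be such that $q$
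divides $n+s$. Then
\[
\kappa(q,n)\ge1+\Bigl\lfloor\frac{n-2-\Delta}{p+1}\Bigr\rfloor
\]
in each of the following cases:
\begin{enumerate}
\item[i)] $p$ is odd and $\Delta=s$;
\item[ii)] $p=2$, $h$ is odd and $\Delta=2s$;
\item[iii)] $q$ is arbitrary and $\Delta=\lceil(2n+1)/\log_2q\rceil$.
\end{enumerate}
\end{theorem}

This gives $[[72,36,19]]_9$ and $[[56,18,20]]_8$ codes, where
Theorem~\ref{th:mcg} gives the distances $12$ and $14$. For the traditional range
$d\le q+1$ it has the following consequence, which has content when $q$ is not
prime.

\begin{corollary}\label{cor:classical}
Let $q=p^h$ be odd, or even and at least $512$. A quantum MDS code of length $n$
and distance $d$ exists whenever $2\le d\le q+1$ and $(p+2)q\le n\le q^2$.
\end{corollary}

Finally, we give one asymptotic formula for all characteristics.

\begin{theorem}[Asymptotic Distance]\label{th:asym}
Let $q=p^h$ and $q\le n\le q^2$. If $h=1$, assume that $n\le q^2/2$. Then, with
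an absolute implied constant,
\[
\kappa(q,n)=\Bigl(1+O\Bigl(\frac1{\log q}+\frac qn\Bigr)\Bigr)
\max\Bigl\{\frac n{p+1},\ \frac q2+\frac nq\Bigr\}.
\]
\end{theorem}

All upper bounds in this note concern Reed--Solomon stabilizers. We make no
claim that other stabilizer codes, or nonadditive codes, cannot do better.

\section{The Exact Distance in Odd Characteristic}\label{sec:exact}

For $I\subseteq F$ write $P_I(x)=\prod_{t\in I}(x-t)$. We use the forms
\[
\Omega_\beta(x,y)=\Tr\bigl(\beta(xy^p-x^py)\bigr),\qquad\beta\in F^*,
\]
of~\cite{mcguire26}. The next lemma restates Lemmas 3.1 and 3.2 of that paper in
the shape we need, and we include the short proof.

\begin{lemma}\label{lem:crit}
The form $\Omega_\beta$ is nondegenerate if and only if $\beta$ is not a
$(p+1)$-th power in $F$. Let $I\subseteq F$ have size $n$, and let $u\in F[x]$
have degree at most $\Delta$. If $u(t)/P_I'(t)$ is nonzero and not a $(p+1)$-th
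power for every $t\in I$, then
$\kappa(q,n)\ge1+\lfloor(n-2-\Delta)/(p+1)\rfloor$.
\end{lemma}
\begin{proof}
We have $\Omega_\beta(x,y)=\Tr\bigl(x^p(\beta^py^{p^2}-\beta y)\bigr)$. Hence
$y\ne0$ lies in the radical exactly when $\beta y^{p+1}\in\F_p^*$. Every element
of $\F_p^*$ is a norm from $\F_{p^2}\subseteq F$, and so a $(p+1)$-th power.
This proves the first claim.

Let $k\ge1$ satisfy $(p+1)(k-1)\le n-2-\Delta$, and put $\beta_t=u(t)/P_I'(t)$.
By Lagrange interpolation, $\sum_{t\in I}w(t)/P_I'(t)=0$ whenever
$\deg w\le n-2$. Taking $w=u(fg^p-f^pg)$ and applying $\Tr$
gives~\eqref{eq:comm} with $\omega_t=\Omega_{\beta_t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
By Lemmas~\ref{lem:lines} and~\ref{lem:count} below, there is a set $I$ of size
$n$ such that all $P_I'(t)$, $t\in I$, have the same quadratic character. Choose
a constant $u$ that makes every $u/P_I'(t)$ a nonsquare. Since $p+1$ is even, a
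nonsquare is not a $(p+1)$-th power. Lemma~\ref{lem:crit} with $\Delta=0$ gives
the lower bound.

Since $h\ge2$, we have $p+1\le2\sqrt q$ and therefore $(n-2)/(p+1)\ge q$. The
upper bound now follows from Lemma~\ref{lem:upper} in Section~\ref{sec:upper}.
\end{proof}

It remains to find the set $I$. The same condition on $P_I'$ occurs in the study
of Euclidean self-dual Reed--Solomon codes, where unions of parallel
lines~\cite{jin17} and combinations of multiplicative cosets~\cite{wan23} have
been used. We take binary sums of lines, which also appear in the theory of
generalized quadratic residue codes~\cite{vanlint78}. Three directions turn out
to give exact control of the size.

Let $q$ be odd. By a \emph{square line} we mean the set of roots of a polynomial
\[
L(x)=ax+a^qx^q-b,\qquad a\text{ a nonzero square in }F,\quad b\in\F_q .
\]
This polynomial has $q$ simple roots in $F$, its derivative is $a$, and its
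values on $F$ lie in $\F_q$. The group $\F_q^*$ consists of the $(q+1)$-th powers
in $F^*$, so all its elements are squares in $F$.

\begin{lemma}\label{lem:lines}
Take a finite list of square lines, with repetitions allowed. Let $I$ be the set
of points that lie on an odd number of them. Then all $P_I'(t)$, $t\in I$, have
the same quadratic character.
\end{lemma}
\begin{proof}
Let $L_i$ be the polynomials of the lines, with derivatives $a_i$. Their product
splits over $F$, so it equals $cP_IH^2$ with $c\in F^*$ and $H\in F[x]$. Fix
$t\in I$ and compare the first nonzero coefficients in the expansions in powers
of $x-t$. This gives
\[
\prod_{i:\,L_i(t)=0}a_i\prod_{i:\,L_i(t)\ne0}L_i(t)=c\,P_I'(t)\,\eta^2
\]
for some $\eta\in F^*$. Every factor on the left is a square. Hence $P_I'(t)$ has
the quadratic character of $c$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $q$ be odd. Every integer $n$ with $9q^{3/2}\le n\le q^2-9q^{3/2}$ is the
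size of a set $I$ as in Lemma~\ref{lem:lines}.
\end{lemma}
\begin{proof}
The hypothesis implies $q\ge324$. Adding a full parallel class of square lines
to the list replaces $I$ by its complement. So we may assume $n\le q^2/2$.

The nonzero squares form $(q+1)/2$ cosets of $\F_q^*$. Take $a_1,a_2,a_3$ from
three different cosets, and scale them by elements of $\F_q^*$ so that
$a_3=a_1-a_2$. Then $X=a_1x+a_1^qx^q$ and $Y=a_2x+a_2^qx^q$ are coordinates on
$F\cong\F_q^2$. For $A,B\subseteq\F_q$ we use the square lines
\[
X=\alpha\quad(\alpha\in A),\qquad Y=\beta\quad(\beta\in B),\qquad X-Y=0 .
\]
For any integers with $0\le T\le b\le r/2$ and $r\le q$, we can arrange
$|A|=r-b$, $|B|=b$ and $|A\cap B|=T$. The three families cover $(r-b)q$, $bq$ and
$q$ points. Their pairwise intersections have sizes $b(r-b)$, $r-b$ and $b$, and
their triple intersection has size $T$. Therefore
\[
|I|=(r+1)q-2r-2b(r-b)+4T=\varphi_r(b)+4T,
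\]
where
\[
\varphi_r(b)=M(r)+2\Bigl(\frac r2-b\Bigr)^2,\qquad M(r)=(r+1)q-2r-\frac{r^2}2 .
\]

\emph{Choice of $r$.} Consider the integers $r$ with $\sqrt{72q}\le r\le q$ and
\begin{equation}\label{eq:mod4}
r(q-2)+q\equiv n\pmod4 .
\end{equation}
As $q-2$ is odd, they form a nonempty progression with difference $4$. Its first
term $r_0$ is less than $\sqrt{72q}+4$, so
\[
M(r_0)+5\le(r_0+1)q-36q<9q^{3/2}\le n .
\]
Let $r$ be the last term with $M(r)+5\le n$. If $r+4\le q$, then
\[
n<M(r+4)+5=M(r)+4q-4r-11 .
\]
Otherwise $r\ge q-3$, and
\[
M(r)=\frac{q^2}2-\frac{(q-r)^2}2+q-2r\ge n-q-\frac92 .
\]
In both cases $n<M(r)+4q$. Since $4q\le r^2/18$, we obtain
\begin{equation}\label{eq:window}
M(r)+5\le n<M(r)+r^2/18 .
\end{equation}

\emph{Choice of $b$ and $T$.} The largest even $b\le r/2$ has $r/2-b\le3/2$, and
hence $\varphi_r(b)\le n$. Let $b$ be the smallest nonnegative even integer with
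$\varphi_r(b)\le n$; then $b\le r/2$. By~\eqref{eq:window} we have $r/2-b<r/6$,
that is, $3b\ge r+1$. In particular $b\ge2$, and minimality gives
\[
\varphi_r(b)\le n<\varphi_r(b-2)=\varphi_r(b)+4(r-2b+2).
\]
Since $b$ is even, \eqref{eq:mod4} shows that $\varphi_r(b)\equiv n\pmod4$. So
$T=(n-\varphi_r(b))/4$ is an integer with $0\le T\le r-2b+1\le b$. These values
of $r,b,T$ give $|I|=n$.
\end{proof}

\section{MDS Codes of Every Length}\label{sec:every}

In this section we prove Theorem~\ref{th:every}. In each case we supply a set $I$
and a polynomial $u$ for Lemma~\ref{lem:crit}.

\subsection{Evaluation on Parallel Lines}

\begin{proof}[Proof of Theorem~\ref{th:every}, parts i) and ii)]
Put $\ell=2$ in case i) and $\ell=3$ in case ii). Then $\ell$ divides both $p+1$
and $q+1$, and all elements of $\F_q^*$ are $\ell$-th powers in $F$. Choose
$A\subseteq\F_q$ of size $(n+s)/q$, and let
\[
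G(x)=\prod_{\alpha\in A}(x^q+x-\alpha).
\]
This polynomial has $n+s$ simple roots in $F$, and $G'(t)\in\F_q^*$ at each of
them. Split the roots into sets $I$ and $J$ of sizes $n$ and $s$. Let $c\in F^*$
not be an $\ell$-th power, and put $u=cP_J^{\ell-1}$. For $t\in I$,
\[
\frac{u(t)}{P_I'(t)}=\frac{c\,P_J(t)^\ell}{G'(t)} .
\]
This is nonzero and not an $\ell$-th power, so it is not a $(p+1)$-th power.
Apply Lemma~\ref{lem:crit} with $\Delta=(\ell-1)s$.
\end{proof}

\subsection{Evaluation on an Arbitrary Set}

Part iii) follows from Lemma~\ref{lem:crit} and the next lemma, which puts no
condition on the structure of the evaluation set.

\begin{lemma}\label{lem:weil}
Let $I\subseteq F$ be any set of size $n\ge q$, and let
$\Delta=\lceil(2n+1)/\log_2q\rceil$. There is a monic $u\in F[x]$ of degree
$\Delta$ such that $u(t)/P_I'(t)$ is nonzero and not a $(p+1)$-th power for every
$t\in I$.
\end{lemma}
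\begin{proof}
Put $Q=q^2$, and note that $\Delta\ge3$. Let $\mathcal M$ be the set of monic
polynomials of degree $\Delta$ with no root in $I$. Counting those with no root
in $F$ by the Bonferroni inequality gives
\[
|\mathcal M|\ge Q^\Delta\Bigl(1-1+\binom Q2Q^{-2}-\binom Q3Q^{-3}\Bigr)
=Q^\Delta\,\frac{Q^2-1}{3Q^2}\ge\frac{q^{2\Delta}}4 .
\]

Let $\chi$ be a character of $F^*$ of order $p+1$. For $z\in F^*$, the number
\[
\theta(z)=1-\frac1p\sum_{j=1}^p\chi^j(z)
\]
is $0$ if $z$ is a $(p+1)$-th power, and is $1+1/p$ otherwise. It suffices to
show that
\[
W=\sum_{u\in\mathcal M}\ \prod_{t\in I}\theta\bigl(u(t)/P_I'(t)\bigr)
\]
is positive. Expand the product. The terms are indexed by vectors
$\mathbf j\in\{0,\dots,p\}^I$, and the zero vector contributes $|\mathcal M|$. A
vector with $w\ge1$ nonzero entries contributes a number of absolute value
\[
p^{-w}\Bigl|\sum_{u\in\mathcal M}\psi_{\mathbf j}(u)\Bigr|,\qquad
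\psi_{\mathbf j}(u)=\prod_{t\in I}\chi^{j_t}(u(t)).
\]
By the Chinese remainder theorem, $\psi_{\mathbf j}$ is a nonprincipal Dirichlet
character modulo $P_I$.

We use Weil's theorem in the following form~\cite[Chapters 4 and 9]{rosen02}. If
$\psi$ is a nonprincipal Dirichlet character modulo a polynomial of degree $n$
over $F$, then
\[
\sum_{u\text{ monic}}\psi(u)z^{\deg u}=\prod_{i=1}^D(1-\alpha_iz),
\qquad D\le n-1,\quad|\alpha_i|\le\sqrt{|F|}=q .
\]
The coefficient of $z^\Delta$ therefore has absolute value at most
$\binom{n-1}\Delta q^\Delta\le2^{n-1}q^\Delta$. The weights $p^{-w}$ of the
nonzero vectors add up to $2^n-1$. Since $q^\Delta\ge2^{2n+1}$, we conclude that
\[
W\ge\tfrac14q^{2\Delta}-(2^n-1)2^{n-1}q^\Delta>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
By Lemma~\ref{lem:code} and Theorem~\ref{th:every}, it is enough to have
$n-2-\Delta\ge(p+1)(q-1)$. For odd $q$, part i) gives
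$n-2-\Delta\ge(p+1)q-1$. For even $q\ge512$, part iii) gives
$\Delta\le(2n+1)/9+1$. As $n\ge4q$, we get $n-2-\Delta\ge(7n-1)/9-3\ge3q-3$.
\end{proof}

\section{Maximal Distance of Reed--Solomon Stabilizers}\label{sec:upper}

\subsection{Upper Bound for Arbitrary Commutation Forms}

\begin{lemma}\label{lem:upper}
Suppose that a Reed--Solomon stabilizer has length $n\ge1$ and dimension
$k>\min\{q-1,\ q/2+n/q\}$. Then $h\ge2$ and $(p+1)(k-1)\le n-2$.
\end{lemma}
\begin{proof}
Every $\F_p$-bilinear form on $F$ has a unique expression
\begin{equation}\label{eq:form}
\omega(x,y)=\sum_{s=0}^{2h-1}\Tr(\beta_sxy^{p^s}),\qquad\beta_s\in F .
\end{equation}
Indeed, if the sum vanishes identically, then $\sum_s\beta_sy^{p^s}$ has $q^2$
roots and is the zero polynomial. Existence follows by counting.

Let $\omega$ be alternating. Comparing the expressions of $\omega(x,y)$ and
$-\omega(y,x)$ gives $\beta_{2h-s}=-\beta_s^{p^{2h-s}}$ for $1\le s\le2h-1$. Thus
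$\beta_h^q=-\beta_h$, and
\[
\omega(x,y)=\Tr(\beta_0xy)+\sum_{s=1}^{h-1}\Tr\bigl(\beta_s(xy^{p^s}-x^{p^s}y)\bigr)
+\Tr(\beta_hxy^q).
\]
All terms but the first vanish when $x=y$. Hence $\Tr(\beta_0x^2)=0$ for all $x$.
The squares span $F$ additively, so $\beta_0=0$.

Let $\beta_{s,t}$ be the coefficients of $\omega_t$. Put $f=ax^i$ and $g=bx^j$
in~\eqref{eq:comm}, and regard the result as a bilinear form in $a,b\in F$. The
uniqueness in~\eqref{eq:form} gives, separately for each $s$,
\begin{equation}\label{eq:sums}
\sum_{t\in I}\beta_{s,t}\,t^{i+p^sj}=0\qquad(0\le i,j<k).
\end{equation}

Take $\gamma\ne0$ with $\gamma^q=-\gamma$. The elements $\beta_{h,t}/\gamma$ lie
in $\F_q$. If they were not all zero, Theorem~\ref{th:bv} applied to their
support would contradict the assumption on $k$. So they all vanish. The forms
$\omega_t$ are nonzero, and hence $\beta_{s,t}\ne0$ for some $t$ and some $s$
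with $1\le s<h$.

Since $k>q/2\ge p^s$, the exponents in~\eqref{eq:sums} include every integer from
$0$ to $(p^s+1)(k-1)$. By the Vandermonde determinant, the sums with exponents
$0,\dots,n-1$ cannot all vanish. Therefore $(p^s+1)(k-1)\le n-2$.
\end{proof}

The same argument shows that Theorem~\ref{th:exact} must exclude some lengths
near $q^2$. Let $h\ge3$, $n=q^2-p$ and $k=1+(n-2)/(p+1)$. Then only the
coefficients $\beta_{1,t}$ and their conjugate terms survive. By~\eqref{eq:sums},
$\beta_{1,t}=cP_J(t)$ for some $c\ne0$, where $J=F\setminus I$ has $p$ elements.
Weil's bound gives $|\sum_{t\in I}\chi^j(cP_J(t))|\le(p-1)q$ for $1\le j\le p$.
Since $q^2-p>p(p-1)q$, some $\beta_{1,t}$ is a $(p+1)$-th power, and that form is
degenerate. Hence $\kappa(q,n)<k$.

\subsection{Asymptotic Value of the Maximal Distance}

\begin{proof}[Proof of Theorem~\ref{th:asym}]
Let $m$ denote the maximum in the theorem. Lemma~\ref{lem:upper} gives
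$\kappa(q,n)\le m+1$, which suffices because $m\ge q/2$.

Part iii) of Theorem~\ref{th:every} gives
\[
\kappa(q,n)\ge\frac{n-1-\Delta}{p+1}
=\Bigl(1-O\Bigl(\frac1{\log q}\Bigr)\Bigr)\frac n{p+1}.
\]
This finishes the proof when $m=n/(p+1)$. The claimed lower bound is vacuous when
$q$ or $n/q$ is bounded, so assume $q\ge8$ and $n\ge3q$. If $q$ is even, then
$n/3\ge q/2+n/q$. If $q$ is odd, $h\ge2$ and $n>q^2/2$, then
$q/2+n/q<2n/q\le n/(p+1)$. In the remaining case $q$ is odd and $n\le q^2/2$, and
Lemma~\ref{lem:herm} in the Appendix gives the required bound in terms of
$q/2+n/q$.
\end{proof}

Some cases are left open. In characteristic two we have no exact formula for
general $n$. For an odd prime $q$ and $q^2/2<n<q^2$, the Appendix and
Lemma~\ref{lem:upper} only give
\[
\frac q2+\frac n{2q}-O(\sqrt q)\le\kappa(q,n)\le q-1 .
\]
Lemma~\ref{lem:upper} also shows that a quantum MDS code with $n\le q^2$,
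$k\ge q$ and $(p+1)(k-1)>n-2$ cannot come from a Reed--Solomon stabilizer.

\newpage
\section{Appendix}

\section*{Hermitian Forms for Lengths up to $q^2/2$}

We start from the words of minimum weight found by Ball and
Vilar~\cite[Lemma 4.4]{ball22}, whose weights are multiples of $q+1$. Deleting
points one at a time would cost one unit of distance per point. We delete most of
them together, as a grid.

\begin{lemma}\label{lem:herm}
If $q$ is odd and $1\le n\le q^2/2$, then
\[
\kappa(q,n)\ge\frac q2+\frac nq-7\sqrt q-\frac{2q^2}n .
\]
The evaluation set can be taken to consist of nonzero squares of $F$.
\end{lemma}
\begin{proof}
Write $\bar x=x^q$ and $m=(q+1)/2$. Let $S$ be the set of nonzero squares of
$\F_q$. An element $x\in F$ is a nonzero square exactly when $x\bar x\in S$, and
this happens exactly when $x^m+\bar x^m=x^m(1+x^{(q^2-1)/2})$ is nonzero.

Put $a=\lceil n/(q+1)\rceil\le(q-1)/2$, and choose $R\subseteq S$ of size $a$. The
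function
\[
\lambda^0(x)=(x^m+\bar x^m)\prod_{r\in S\setminus R}(x\bar x-r)
\]
takes values in $\F_q$. Its support is $E=\{x:x\bar x\in R\}$, of size $a(q+1)$.
We must delete $z=a(q+1)-n\le q$ points.

Let $c=\min\{a,\lfloor\sqrt q\rfloor\}$, and write $z=2cv+w$ with $0\le w<2c$.
Choose $R'\subseteq R$ of size $c$. Choose $v$ of the $(q+1)/2$ lines $\F_qx_0$
with $x_0$ a nonzero square. Each of these lines meets each circle $x\bar x=r$,
$r\in S$, in two points. Put $U=\prod_{r\in R'}(x\bar x-r)$, and let $V$ be the
product of equations $\alpha x+\bar\alpha\bar x$ of the chosen lines, with $V=1$
if $v=0$. Both functions take values in $\F_q$. If $\nu$ is a nonsquare of
$\F_q$, then $U^2-\nu V^2$ vanishes exactly at the $2cv$ common zeros of $U$ and
$V$, all of which lie in $E$. Choose $w$ further points $y_1,\dots,y_w$ of $E$,
and set
\[
H=(U^2-\nu V^2)\prod_{i=1}^w(x-y_i)(\bar x-\bar y_i),\qquad\lambda=\lambda^0H .
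\]
Then $\lambda$ takes values in $\F_q$, and its support $I$ consists of $n$
nonzero squares. As a polynomial in $x$ and $\bar x$, the function $H$ has degree
at most
\[
b=2\max\{c,v\}+w\le4c+q/c\le6\sqrt q+q/a
\]
in each variable.

Put $k=(q-1)/2+a-b$, and suppose first that $k\ge1$. For $0\le i,j<k$, the
function $\lambda(x)x^i\bar x^j$ is a linear combination of monomials
$x^{e+m}\bar x^{e'}$ and $x^e\bar x^{e'+m}$ with
\[
0\le e,e'\le\Bigl(\frac{q-1}2-a\Bigr)+b+k-1=q-2 .
\]
A monomial of the first kind is a power of $x$ with exponent between $1$ and
$(q+1)(q-2)+m<q^2-1$, so its sum over $F$ is zero. A monomial of the second kind
is the $q$-th power of one of the first kind. Hence~\eqref{eq:herm} holds with
$\lambda_t=\lambda(t)$, and the Hermitian forms give $\kappa(q,n)\ge k$. This
inequality is trivial if $k\le0$. Finally, $a\ge n/q-1/2$ and $q/a\le2q^2/n$,
which gives the stated bound.
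\end{proof}

For odd $q$ and $q^2/2<n<q^2$, apply the lemma to $\lfloor n/2\rfloor$ and to
$\lceil n/2\rceil$, and multiply the second evaluation set by a nonsquare. This
preserves~\eqref{eq:herm} and makes the two sets disjoint. Their union shows that
$\kappa(q,n)\ge q/2+n/(2q)-O(\sqrt q)$.

\end{document}
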